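\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}

\title{\LARGE\bf The Price of Unrecorded Inputs: Learning Input-Constrained\\ Funnel Controllers under Process Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state trajectories of an expert show that a performance funnel can be respected with bounded actuators, but not which inputs achieve this. We determine the worst-case cost of this omission under Brownian process noise. We consider nonlinear plants on a finite horizon whose input directions are known and excited by the noise, and whose uncertainty is bounded and enters through monotone input channels. From continuously recorded states of an arbitrary expert, without experiments or a coverage assumption, we learn a state feedback that obeys the expert's actuator limits and stays in the funnel nearly as often as the expert. If each channel is Lipschitz and depends on a bounded number of known coordinates, polynomially many trajectories suffice and also yield a certificate. If the plant is close to one of $M$ known models, about $\min\{M,e^{s^2/2}\}$ trajectories suffice in expectation, up to polynomial factors and a lower-order term in the exponent, where $s$ is the ratio of model mismatch to noise over the horizon. We prove that this exponent is optimal, already for fully actuated affine plants of growing dimension. With recorded inputs, an exact model in the list and a known initial law, order $\log M$ trajectories suffice. An exponential lower bound persists if the learner's actuator limits and funnel are enlarged by any constant factor. The bounds concern data, not computation.
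\end{abstract}

\section{Introduction}
Prescribed performance control~\cite{ppc} and funnel control~\cite{irs} express transient and steady-state requirements as a time-varying region that the state must not leave. With bounded actuators, such a funnel may be impossible to enforce. The usual remedies are to verify a worst-case inequality on the dynamics~\cite{mishra} or to widen the funnel during saturation~\cite{berger}.

Trakas, Mirzaeedodangeh and Lindemann~\cite{source} proposed another source of evidence: the states of an expert, recorded without its inputs. They fit a funnel and a saturated controller to such data for a deterministic plant. Their guarantees need either a worst-case actuator inequality or demonstrations that are dense near the whole funnel boundary. In both cases the full a priori bound on the model error is charged, so the data never establish that the actuators can do more than this bound implies. Tubes learned from demonstrations in~\cite{das} also rely on a priori feasibility inequalities. The certificates in~\cite{robey,km} use recorded inputs, and the sharp rates in~\cite{km} require a supplied coverage coefficient.

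Methods for imitation from observations~\cite{torabi,fail,mobile} compensate for the missing inputs by experimenting on the plant. Kidambi, Chang and Sun~\cite{mobile} prove that this problem is harder than imitation with recorded actions. Their lower bound concerns the experiments needed to discover what the actions do, given unlimited demonstrations. It does not address the setting of~\cite{source}, where a nominal input matrix is given and no experiments are made. Can demonstrations alone transfer the expert's performance under the same actuator limits, and how many are needed?

We answer these questions for plants with process noise and matched uncertainty (Assumption~\ref{ass}). Under noise a demonstration cannot be replayed, and the expert's feedback cannot be separated from the unknown drift. We therefore learn how hard each actuator can push. A pessimistic estimate of this quantity defines a value function. If the expert outperforms this value, then stochastic integrals of the value gradient along its trajectories reveal where the estimate is too pessimistic.

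Under Assumption~\ref{ass}, the contributions are:
\begin{itemize}
\item A controller with a certified success probability whose average is within $\eps$ of the expert's, with no density assumption on the data. The sample size is polynomial when each channel is Lipschitz in at most $k$ known coordinates and $k$ is fixed (Theorem~\ref{thm:cert}).
\item A sample bound for any list of $M$ models that approximates the plant. Its leading factor is $\min\{M,e^{s^2/2}\}$. For mismatch at most $\bar\delta$, isotropic noise of intensity $\sigma$ and horizon $T$, one has $s^2=\bar\delta^2T/\sigma^2$ (Theorem~\ref{thm:list}).
\item A lower bound with the same exponent against all learners, on affine plants of growing dimension. Superpolynomial sample sizes are needed even with unit actuators, a unit funnel and noise tending to zero (Theorem~\ref{thm:lower}).
\end{itemize}

Several ideas are borrowed. That the greedy input for a value function does not involve the drift is the basis of~\cite{vrabie}. Value functions serve to reject models in~\cite{witness}. Exponential weights are used to compete with an arbitrary demonstrator in~\cite{syed,joshi}, where the reward rather than the plant is unknown. The factor $e^{s^2/2}$ is the exponential of a relative entropy, as in importance sampling~\cite{cd}.

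\subsection{Notation}
Norms are Euclidean or spectral unless indicated, and $\Gamma^\dagger$ is the pseudoinverse of $\Gamma$. We set $\mathrm{sgn}(0)=1$. A \emph{direction} is a pair $a=(j,\varsigma)\in\{1,\dots,m\}\times\{\pm1\}$. For $q\in\R^m$, put $q_a:=\varsigma q_j$ and $q_a^+:=\max\{q_a,0\}$. Thus $q^\top z=\sum_aq_a^+z_a$, $\sum_aq_a^+=\|q\|_1$ and $\sum_a(q_a^+)^2=\|q\|^2$. Time integrals without limits are over $[0,T]$.

\section{Problem Formulation and Preliminaries}

\subsection{System model and demonstration data}
The plant is
\begin{equation}
\dd x=\bigl[\hat f(x)+\hat G(x)\phi(x,u)\bigr]\dd t+\Sigma\,\dd W,
\label{eq:plant}
\end{equation}
with state $x\in\R^n$, input $u\in U:=\prod_{j=1}^m[-\bar u_j,\bar u_j]$ and a standard Brownian motion $W$. The map $\phi$, with values in $\R^m$, is unknown. The nominal plant has $\phi(x,u)=u$.

For continuous positive functions $\rho_i$, the funnel is
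\[
\mathcal X(t):=\{x:|x_i|<\rho_i(t),\ i=1,\dots,n\},\quad t\in[0,T].
\]
Let $\tau$ be the first exit time, with $\tau=\infty$ if there is no exit. A \emph{policy} $\pi$ selects $u_t\in U$ as a progressively measurable function of the past states and an independent random seed. Its success probability is $J(\pi):=\PP(\tau>T)$, and $J(\pi\,|\,x_0)$ denotes this probability from the initial state $x_0$. The initial law $\mu$ is unknown, but is absolutely continuous with respect to a known law $\mu_0$ on $\mathcal X(0)$. For example, $\mu_0$ may be uniform or a point mass. No bound on the density is assumed.

The data are $N$ independent state paths generated by an unknown policy $\pi^\star$, and $J^\star:=J(\pi^\star)$. The expert may know $\phi$. It need not be Markov, continuous or optimal, and it may be a mixture of different controllers.

\subsection{Working assumption}
\begin{assumption}\label{ass}
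A known compact set $\mathcal X_c$ contains the funnel, and:
\begin{enumerate}
\item $\hat f$ is known and Lipschitz, and $\Sigma$ is known, constant and of full column rank.
\item $\hat G=\Sigma\Gamma$, where $\Gamma(x)$ is known, continuous and of full column rank on $\mathcal X_c$.
\item Each $\phi_j=\phi_j(x,u_j)$ is Borel and nondecreasing in $u_j$, with $|\phi_j|\le d$ on $\mathcal X_c\times U$ for a known $d$.
\end{enumerate}
\end{assumption}

Let $\gamma_1$ and $\gamma_2$ be the maxima of $\|\Gamma\|$ and $\|\Gamma^\dagger\|$ on $\mathcal X_c$, and define
\[
\Lambda:=\max\{1,\ \gamma_1\gamma_2,\ \gamma_1d\sqrt{mT}\},\qquad v:=650\Lambda^4 .
\]
The \emph{reach} of the plant in direction $a=(j,\varsigma)$ is $c_a(x):=\varsigma\phi_j(x,\varsigma\bar u_j)$. By monotonicity,
\begin{equation}
\phi_a(x,u)\le c_a(x)\quad\text{for all }u\in U,
\label{eq:reach}
\end{equation}
with equality when $u_j=\varsigma\bar u_j$.

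\begin{rem}
Let $\Sigma=\sigma I$ and let $\hat G$ be invertible, as in~\cite{source}. Any bounded drift error $\Delta_f$ and bounded unknown gains $g_j(x)\ge0$ are covered by $\phi_j=(\hat G^{-1}\Delta_f)_j+g_ju_j$. Dead zones, underactuation and higher relative degree are also allowed. Unlike~\cite{source}, we require noise in the input directions and do not allow errors in those directions.
\end{rem}

\subsection{Preliminaries on closed-loop laws}
Solutions are understood in the weak sense. Under a reference measure $\QQ$, let $x_0$, the seed and a Brownian motion $\xi$ be independent, and let $\dd x=\hat f(x)\dd t+\Sigma\,\dd\xi$. The process $\xi$ can be computed from the state path, since $\dd\xi=\Sigma^\dagger(\dd x-\hat f\dd t)$. The closed-loop law $\PP$ is given by
\begin{equation}
\log\frac{\dd\PP}{\dd\QQ}=\int_0^{T\wedge\tau}(\Gamma\phi)^\top\dd\xi-\frac12\int_0^{T\wedge\tau}\|\Gamma\phi\|^2\dd t .
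\label{eq:gir}
\end{equation}
By Girsanov's theorem, $W_t=\xi_t-\int_0^{t\wedge\tau}\Gamma\phi\,\dd t'$ is a Brownian motion under $\PP$, and \eqref{eq:plant} holds up to time $\tau$.

A \emph{model list} consists of maps $\phi^1,\dots,\phi^M$ that satisfy Assumption~\ref{ass}. We write $c^\theta$, $\PP_\theta$ and $J_\theta$ for the reach, law and success probability of model $\theta$. The \emph{mismatch-to-noise ratio} of the list is
\[
s:=\sqrt T\,\max_\theta\sup_{\mathcal X_c\times U}\|\Gamma(x)(\phi^\theta(x,u)-u)\|.
\]

\begin{lemma}\label{lem:com}
For $\beta\in(0,1)$, let
\begin{equation}
K:=\min\Bigl\{M,\ \exp\Bigl(\tfrac{s^2}{2}+s\sqrt{2\log(1/\beta)}\Bigr)\Bigr\}.
\label{eq:K}
\end{equation}
For every policy there is a probability measure $\nu$ such that $\PP_\theta(A)\le K\nu(A)+\beta$ for all $\theta$ and all events $A$.
\end{lemma}
\begin{proof}
If $K=M$, take the average of the $\PP_\theta$. Otherwise let $\nu$ be the law of the nominal plant under the same policy. Under $\PP_\theta$ we have $\log(\dd\PP_\theta/\dd\nu)=Z_T+\frac12\langle Z\rangle_T$ for a continuous martingale $Z$ with $Z_0=0$ and $\langle Z\rangle_T\le s^2$. Since $\PP_\theta(Z_T>sz)\le e^{-z^2/2}$, the density exceeds $K$ with $\PP_\theta$-probability at most $\beta$.
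\end{proof}

\subsection{Control objective}
Given $\eps\in(0,1)$ and the state paths, we seek a policy $\pi$ with:
\begin{enumerate}
\item \textbf{The expert's input limits:} $u_t\in U$ at all times.
\item \textbf{The expert's performance:} $J(\pi)\ge J^\star-\eps$ for the same funnel.
\end{enumerate}
The plant cannot be operated before deployment.

\section{Funnel and Controller Parameterization}

\subsection{Funnel Selection}
The guarantees below hold for every funnel in $\mathcal X_c$, so the funnel may be learned from a separate batch. For instance, fit a shape to empirical quantiles as in~\cite{source}, and scale it to enclose at least $l$ of $N_c$ further trajectories entirely. A new trajectory needs a scale no larger than the $l$-th smallest of theirs with probability at least $l/(N_c+1)$, by exchangeability~\cite{vovk}. Hence $\E J^\star\ge l/(N_c+1)$. From now on the funnel is fixed.

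\subsection{Controller Parameterization}
An \emph{envelope} is a family $\psi$ of Borel functions $\psi_a:\mathcal X_c\to[-d,d]$, regarded as an estimate of the reach. Formally, its value function solves
\[
\partial_tV+\hat f^\top\nabla V+\tfrac12\mathrm{tr}(\Sigma\Sigma^\top\nabla^2V)+\sum_a(\hat G^\top\nabla V)_a^+\psi_a=0,
\]
with $V=0$ on the funnel boundary and $V=1$ at time $T$. The next lemma constructs the initial value and the signal $q=\hat G^\top\nabla V$ without any smoothness.

\begin{lemma}\label{lem:value}
Every envelope determines Borel functions $V_\psi(x_0)\in[0,1]$ and $q(t,x)\in\R^m$, independent of $\phi$ and $\mu$, with the following properties. Put $q_t:=\one\{t<\tau\}q(t,x_t)$. For every plant satisfying Assumption~\ref{ass}, every policy and $\mu_0$-almost every $x_0$,
\begin{equation}
J(\pi\,|\,x_0)=V_\psi(x_0)+\E\Bigl[\int\sum_aq_a^+(\phi_a-\psi_a)\dd t\,\Big|\,x_0\Bigr].
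\label{eq:id}
\end{equation}
Moreover,
\begin{equation}
\E\!\int\|q\|^2\dd t\le25\gamma_1^2\Lambda^2,\qquad d\,\E\!\int\|q\|_1\dd t\le5\Lambda^2 .
\label{eq:energy}
\end{equation}
\end{lemma}
\begin{proof}
Work under $\QQ$ with $x_0\sim\mu_0$ and the filtration $\mathcal F_t$ generated by $(x_0,\xi)$. The function
\[
H(t,p):=\one\{t<\tau\}\sum_a(\Gamma(x_t)^\top p)_a^+\psi_a(x_t)
\]
is progressively measurable, uniformly Lipschitz in $p$ and zero at $p=0$. For such a driver and a bounded terminal value, the backward equation
\begin{equation}
Y_t=\one\{\tau>T\}+\int_t^TH(t',p_{t'})\dd t'-\int_t^Tp^\top\dd\xi
\label{eq:bsde}
\end{equation}
has a unique square-integrable adapted solution $(Y,p)$, which is the $L^2$ limit of the Picard iterates started at zero~\cite{pp},~\cite[Sec.~2]{epq}.

We claim that $p_t=\one\{t<\tau\}P(t,x_t)$ for a Borel function $P$. This form is preserved under limits in $L^1(\dd t\times\QQ)$, so it suffices to check one Picard step. Let $p'$ have this form. By the Markov property, so does the next iterate
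\[
Y''_t=\E\Bigl[\one\{\tau>T\}+\int_t^TH(t',p'_{t'})\dd t'\,\Big|\,\mathcal F_t\Bigr],
\]
and so does $h^{-1}\E[(Y''_{t+h}-Y''_t)(\xi_{t+h}-\xi_t)\,|\,\mathcal F_t]$. By It\^o's isometry, the latter equals $h^{-1}\E[\int_t^{t+h}p''\dd t'\,|\,\mathcal F_t]$ plus a drift contribution whose $L^1$ norm is $O(\sqrt h)$. It therefore converges to $p''$ as $h\downarrow0$, which proves the claim.

Set $q:=\Gamma^\top P$ and $V_\psi(x_0):=Y_0$. We can write $H(t,p_t)=p_t^\top b_t$ with $b$ bounded. After the Girsanov change that gives $\xi$ the drift $b$, the process $Y$ is a martingale with terminal value in $\{0,1\}$. Hence $0\le Y\le1$.

By absolute continuity, \eqref{eq:bsde} holds under every closed-loop law, with initial law $\mu$ or $\mu_0$. There it reads
\begin{equation}
\dd Y=\sum_aq_a^+(\phi_a-\psi_a)\dd t+p^\top\dd W .
\label{eq:dY}
\end{equation}
The drift has modulus at most $2d\|q\|_1\le2\Lambda\|p\|/\sqrt T$. Stop when $\int\|p\|^2\dd t$ reaches a finite level, and let $I^2$ be the expectation of the stopped integral. It\^o's formula for $Y^2$ and the Cauchy--Schwarz inequality give $I^2\le1+4\Lambda I$, so $I\le5\Lambda$. Letting the level grow gives $\E\int\|p\|^2\dd t\le25\Lambda^2$. This yields \eqref{eq:energy} and shows that the last term of \eqref{eq:dY} is a martingale. Taking conditional expectations gives \eqref{eq:id}.
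\end{proof}

The controller associated with $\psi$ is the state feedback
\begin{equation}
\pi_\psi:\qquad u_j=\bar u_j\,\mathrm{sgn}\,q_j(t,x),\quad j=1,\dots,m.
\label{eq:law}
\end{equation}
It takes values in $U$ and attains equality in \eqref{eq:reach} whenever $q_a^+>0$. Thus
\begin{equation}
J(\pi_\psi\,|\,x_0)=V_\psi(x_0)+\E\Bigl[\int\sum_aq_a^+(c_a-\psi_a)\dd t\,\Big|\,x_0\Bigr].
\label{eq:own}
\end{equation}
We write $\bar V_\psi:=\int V_\psi\,\dd\mu$.

\subsection{State-Only Tests of Actuator Reach}
For Borel weights $\chi_a:\mathcal X_c\to[0,1]$ and a margin $\eta'\in[0,d]$, define
\[
S_t[\chi,\eta']:=\sum_a\int_0^t\chi_aq_a^+\bigl[(\Gamma^\dagger\dd\xi)_a-(\psi_a+\eta')\dd t'\bigr].
\]
This statistic is a function of the state path alone.

\begin{lemma}\label{lem:test}
Under every policy and for every stopping time $\zeta\le T$,
\begin{equation}
\E S_\zeta[\chi,\eta']=\E\int_0^\zeta\sum_a\chi_aq_a^+(\phi_a-\psi_a-\eta')\dd t .
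\label{eq:mean}
\end{equation}
If $w$ is a probability vector and the weights $\chi^\theta$ satisfy $\sum_\theta w_\theta\chi_a^\theta\le\alpha$ everywhere for every $a$, then
\begin{equation}
\sum_\theta w_\theta\,\E\sup_{t\le T}S_t[\chi^\theta,\eta']^2\le\alpha v .
\label{eq:var}
\end{equation}
\end{lemma}
\begin{proof}
Before $\tau$ we have $\Gamma^\dagger\dd\xi=\phi\,\dd t+\Gamma^\dagger\dd W$. Together with \eqref{eq:energy}, this gives \eqref{eq:mean}. Put $A:=\int\sum_a\chi_a(q_a^+)^2\dd t$. For each $j$, at most one of its two directions has $q_a^+>0$. Hence the squared total variation of the drift of $S$ is at most $9d^2mTA$, and the quadratic variation of $S$ is at most $\gamma_2^2A$. Doob's inequality gives $\E\sup_tS_t^2\le(18d^2mT+8\gamma_2^2)\E A$. Averaging over $\theta$ and using \eqref{eq:energy} yields the bound $(18+8)\cdot25\alpha\Lambda^4=\alpha v$.
\end{proof}

\section{Data-Driven Controller Synthesis}
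Both procedures below use the resolution
\[
\eta:=\frac{\eps d}{50\Lambda^2},
\]
for which \eqref{eq:energy} gives $\eta\,\E\int\|q\|_1\dd t\le\eps/10$.

\subsection{Envelope Growth}
For each direction $a$, fix a finite Borel partition of $\mathcal X_c$. Let $D$ be the total number of cells over all directions. For a cell $C$ of direction $a$, let $\chi^C_a$ be its indicator and let the other components of $\chi^C$ vanish. Algorithm~\ref{alg:grow} starts from the most pessimistic envelope and raises it only where the demonstrations justify this.

\begin{algorithm}[t]
\caption{Envelope growth, with confidence level $1-\delta$}
\label{alg:grow}
\begin{algorithmic}[1]
\State $\psi\gets-d$, $\ \eps'\gets\eps/(4D)$, $\ R\gets\lfloor100D\Lambda^2/\eps\rfloor+1$
\For{$i=1,\dots,R$}
\State Compute $V_\psi$ and $q$
\State Take $\lceil8\log(DR/\delta)\rceil$ groups of $\lceil4v/\eps'^2\rceil$ unused trajectories
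\State For each cell $C$, let $\hat S_C$ be a median of the group means of $S_T[\chi^C,2\eta]$
\If{$\max_C\hat S_C\le\eps'$ or $i=R$}
\State \textbf{return} $(\pi_\psi,V_\psi)$
\EndIf
\State On each cell with $\hat S_C>\eps'$, set $\psi_a\gets\min\{\psi_a+\eta,d\}$ for its direction $a$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Quantile Envelopes over a Model List}
Given a model list, set $\beta:=(\eps/(100\Lambda^2))^2$, take $K$ from \eqref{eq:K}, and let
\[
\alpha:=\frac\beta K,\qquad B:=\frac{10v}{\eps},\qquad\lambda:=\frac{\alpha\eps}{20v}.
\]
A probability vector $w$ on the list defines the quantile envelope
\begin{equation}
\psi_a(x):=\min\Bigl\{z:\sum_\theta w_\theta\one\{c^\theta_a(x)\le z\}\ge\alpha\Bigr\}.
\label{eq:quant}
\end{equation}
Let $\chi_a^\theta(x)$ equal $1$ if $c_a^\theta(x)<\psi_a(x)$ and $0$ if $c_a^\theta(x)>\psi_a(x)$. The remaining models receive the common value in $[0,1]$ for which
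\begin{equation}
\sum_\theta w_\theta\chi_a^\theta(x)=\alpha .
\label{eq:alpha}
\end{equation}
Algorithm~\ref{alg:list} takes weight from a model for two reasons: the expert pushes harder than the model allows, or the current controller already succeeds on it. Only finitely many envelopes arise from \eqref{eq:quant}, so its steps are measurable.

\begin{algorithm}[t]
\caption{Reweighted quantile envelopes}
\label{alg:list}
\begin{algorithmic}[1]
\State $w\gets(1/M,\dots,1/M)$
\For{$i=1,\dots,N$}
\State Form $\psi$ and $\chi^\theta$ from $w$, and set $\pi_i\gets\pi_\psi$
\State On trajectory $i$, let $\bar S_\theta$ be the final value of $S[\chi^\theta,\eta]$, stopped when its modulus reaches $B$
\State $\ell_\theta\gets\bar S_\theta/\alpha+J_\theta(\pi_i\,|\,x_0^{(i)})$, where $x_0^{(i)}$ is the initial state of trajectory $i$
\State Multiply each $w_\theta$ by $e^{-\lambda\ell_\theta}$ and normalize
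\EndFor
\State \textbf{return} $\hat\pi=\pi_i$ for a uniformly random $i$
\end{algorithmic}
\end{algorithm}

\begin{rem}
Neither procedure estimates the expert's inputs or operates the plant; $J_\theta$ is evaluated on a known model. Each round solves an $n$-dimensional Hamilton--Jacobi--Bellman problem, which we assume is done exactly. We do not bound this computational cost, and the constants are not optimized.
\end{rem}

\section{Theoretical Guarantees}

\subsection{A Certificate without Dense Demonstrations}
\begin{theorem}\label{thm:cert}
Let Assumption~\ref{ass} hold and let $\eps,\delta\in(0,1)$. Suppose that each $c_a$ oscillates by at most $\eta$ on each cell of direction $a$. Algorithm~\ref{alg:grow} uses
\[
N=O\Bigl(\frac{\Lambda^6D^3}{\eps^3}\log\frac{2\Lambda D}{\eps\delta}\Bigr)
\]
trajectories. For every expert, with probability at least $1-\delta$ its output satisfies
\[
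J(\pi_\psi\,|\,x_0)\ge V_\psi(x_0)\quad\text{for $\mu_0$-almost every }x_0,
\]
and $\bar V_\psi\ge J^\star-\eps$. In particular, $J(\pi_\psi)\ge J^\star-\eps$.
\end{theorem}
\begin{proof}
The sample size is $R$ times the batch size. Write $S_C:=S_T[\chi^C,2\eta]$, and take expectations under the expert's law, conditionally on earlier rounds. By \eqref{eq:var} with $\alpha=1$, we have $\E S_C^2\le v$. By Chebyshev's inequality, a group mean has error above $\eps'$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/(DR)$. Hence, with probability at least $1-\delta$, we have $|\hat S_C-\E S_C|\le\eps'$ for all cells and rounds. We work on this event.

We show by induction that $\psi\le c$. This holds initially. If a cell $C$ of direction $a$ is raised, then $\E S_C>0$. By \eqref{eq:mean} and \eqref{eq:reach}, some $x\in C$ has $c_a(x)>\psi_a(x)+2\eta$. Since $\psi_a$ is constant on $C$, it follows that $c_a>\psi_a+\eta$ throughout $C$. This completes the induction, and \eqref{eq:own} gives the first claim.

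Since $c\le d$, each cell is raised at most $2d/\eta=100\Lambda^2/\eps$ times. Fewer than $R$ rounds can therefore have an estimate above $\eps'$. In the final round, $\E S_C\le2\eps'$ for every cell. Summing \eqref{eq:mean} over the cells and applying \eqref{eq:id} to the expert gives
\[
\frac\eps2\ge\sum_C\E S_C=J^\star-\bar V_\psi-2\eta\,\E\!\int\|q\|_1\dd t .
\]
The subtracted integral term is at most $\eps/5$, which proves the second claim.
\end{proof}

\begin{rem}\label{rem:sparse}
Let $\mathcal X_c=[-\bar\rho,\bar\rho]^n$. Suppose that each $c_a$ depends on at most $k$ known coordinates and is $L$-Lipschitz in the maximum norm. Cubic cells then give
\[
D\le2m\bigl\lceil100L\bar\rho\Lambda^2/(\eps d)\bigr\rceil^k .
\]
For fixed $k$, the sample size is polynomial in $m$, $\Lambda$, $L\bar\rho/d$ and $1/\eps$. In particular, it is polynomial in $T$ and, for $\Sigma=\sigma I$, in $1/\sigma$. The nominal dynamics may couple all coordinates. The certificate also applies to initial states far from the data, because the envelope stays pessimistic wherever there is no evidence.
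\end{rem}

\subsection{General Model Lists}
\begin{theorem}\label{thm:list}
Let Assumption~\ref{ass} hold. Suppose that some model $\theta^\star$ in the list satisfies $|c_a-c_a^{\theta^\star}|\le\eta$ on $\mathcal X_c$ for all $a$. Let $N\ge1$ and
\begin{align*}
N&\ge10^9\,\Lambda^8\eps^{-4}K\log M,\\
K&=\min\Bigl\{M,\ \exp\Bigl(\tfrac{s^2}{2}+2s\sqrt{\log(100\Lambda^2/\eps)}\Bigr)\Bigr\}.
\end{align*}
Then, for every expert, Algorithm~\ref{alg:list} returns a feedback of the form \eqref{eq:law} with $\E J(\hat\pi)\ge J^\star-\eps$.
\end{theorem}
\begin{proof}
In the first three steps we fix a round $i$ and condition on the earlier trajectories.

\emph{Step 1: the envelope is safe for most models.} Let $\nu$ be given by Lemma~\ref{lem:com} for $\pi_i$. At every $x$, the models with $c_a^\theta(x)<\psi_a(x)$ have total weight at most $\alpha$. Thus, for all $t$ and $a$,
\[
\sum_\theta w_\theta\PP_\theta\bigl(t<\tau,\ c_a^\theta(x_t)<\psi_a(x_t)\bigr)\le K\alpha+\beta=2\beta .
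\]
Apply \eqref{eq:own} to each model, and then use the Cauchy--Schwarz inequality and \eqref{eq:energy}:
\begin{align*}
&\bar V_\psi-\sum_\theta w_\theta J_\theta(\pi_i)\\
&\quad\le2d\sum_\theta w_\theta\E_\theta\int\sum_aq_a^+\one\{c_a^\theta<\psi_a\}\dd t\\
&\quad\le2d\cdot5\gamma_1\Lambda\sqrt{2mT\cdot2\beta}\le20\Lambda^2\sqrt\beta=\eps/5 .
\end{align*}

\emph{Step 2: the average loss is nearly $J^\star$ or more.} Expectations are now under the expert's law. By \eqref{eq:mean}, \eqref{eq:alpha} and \eqref{eq:id},
\[
\sum_\theta w_\theta\E S_T[\chi^\theta,\eta]\ge\alpha\bigl(J^\star-\bar V_\psi-\eps/10\bigr).
\]
Let $S^*_\theta:=\sup_t|S_t[\chi^\theta,\eta]|$. Stopping changes the statistic by at most $2S_\theta^*\one\{S_\theta^*\ge B\}\le2(S^*_\theta)^2/B$. By \eqref{eq:var}, it lowers the left side by at most $2\alpha v/B=\alpha\eps/5$. Combining this with Step~1 cancels $\bar V_\psi$ and gives
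\begin{equation}
\E\sum_\theta w_\theta\ell_\theta\ge J^\star-\eps/2 .
\label{eq:avg}
\end{equation}
Also by \eqref{eq:var},
\begin{equation}
\lambda\,\E\sum_\theta w_\theta\ell_\theta^2\le\lambda(2v/\alpha+2)\le\eps/5 .
\label{eq:sq}
\end{equation}

\emph{Step 3: the loss of $\theta^\star$.} Wherever $\chi_a^{\theta^\star}>0$, we have $\phi_a\le c_a\le c_a^{\theta^\star}+\eta\le\psi_a+\eta$. Hence $\E\bar S_{\theta^\star}\le0$ by \eqref{eq:mean}. The policy $\pi_i$ uses only the inputs $\pm\bar u_j$. Its laws on the plant and on model $\theta^\star$ therefore have relative entropy at most $\frac12\gamma_1^2m\eta^2T$. By Pinsker's inequality, their total variation distance is at most $\Lambda\eta/(2d)\le\eps/100$. Thus
\begin{equation}
\E\ell_{\theta^\star}\le J(\pi_i)+\eps/100 .
\label{eq:star}
\end{equation}

\emph{Step 4: reweighting.} Let $w^i$ and $\ell^i$ be the weights and losses in round $i$. We have $\lambda|\ell_\theta^i|\le\lambda(B/\alpha+1)\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Therefore
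\begin{align*}
\frac1Me^{-\lambda\sum_i\ell^i_{\theta^\star}}&\le\prod_i\sum_\theta w^i_\theta e^{-\lambda\ell^i_\theta}\\
&\le\exp\sum_{i,\theta}w^i_\theta\bigl(-\lambda\ell^i_\theta+\lambda^2(\ell^i_\theta)^2\bigr).
\end{align*}
Take logarithms and expectations, and use \eqref{eq:avg}--\eqref{eq:star}:
\[
J^\star-\E J(\hat\pi)\le\frac\eps2+\frac\eps5+\frac\eps{100}+\frac{\log M}{\lambda N}.
\]
The last term is at most $\eps/5$ once
\[
N\ge\frac{100v\log M}{\alpha\eps^2}=6.5\cdot10^8\Lambda^8\eps^{-4}K\log M,
\]
which completes the proof.
\end{proof}

\subsection{Comparison with Recorded Inputs}
The factor $K$ disappears when inputs are recorded. The following is the pessimistic model-based argument of Uehara and Sun~\cite{us}, adapted to this setting.

\begin{proposition}\label{prop:inputs}
Suppose that the plant belongs to the list, $\mu$ is known, and inputs are recorded, so that \eqref{eq:gir} can be evaluated for every model. Then $N\ge3\eps^{-2}\log(M/\delta)$ trajectories yield a policy with $J\ge J^\star-2\eps$ with probability at least $1-2\delta$.
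\end{proposition}
\begin{proof}
Let $L_\theta$ be the likelihood of the sample, and retain the models with $L_\theta\ge(\delta/M)\max_{\theta'}L_{\theta'}$. By Markov's inequality and a union bound, the true model $\theta^\star$ is retained with probability at least $1-\delta$.

If the laws of $\pi^\star$ on $\theta$ and $\theta^\star$ differ by more than $\eps$ in total variation, their Hellinger affinity is at most $e^{-\eps^2/2}$. Markov's inequality for $(L_\theta/L_{\theta^\star})^{1/2}$ shows that such a model is retained with probability at most $(M/\delta)^{1/2}e^{-N\eps^2/2}\le\delta/M$. Outside these events, $J_\theta(\pi^\star)\ge J^\star-\eps$ for all retained models. Choose a policy that maximizes the minimum of $J_\theta$ over the retained models to within $\eps$.
\end{proof}

\section{Lower Bounds for Affine Plants}
We now show that no method avoids the factor $K$. Let $k=n-1$, $x=(y,z)\in\R^k\times\R$, $x_0=0$ and $T=1$. For a set $\Theta\subset\{\pm k^{-1/2}\}^k$ of $M$ unit vectors, consider
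\begin{equation}
\begin{aligned}
\dd y&=(F\theta+u_y)\dd t+\sigma\,\dd W^y,\\
\dd z&=(g\,\theta^\top y+u_z)\dd t+\sigma\,\dd W^z .
\end{aligned}
\label{eq:hard}
\end{equation}
Only $\theta\in\Theta$ is unknown. Each component of $u_y$ is limited to $F/\sqrt k$, and $u_z$ is limited to $\bar u_z$. The funnel has constant half-width $\rho$, and $\mathcal X_c=[-\rho,\rho]^n$. Assumption~\ref{ass} holds with $\hat f=0$, $\hat G=I$ and $\Sigma=\sigma I$. The expert is the saturated affine feedback
\begin{equation}
u_y=-F\theta,\qquad u_z=-\mathrm{sat}_{\bar u_z}(g\,\theta^\top y).
\label{eq:expert}
\end{equation}

The expert cancels the drift, so its states reveal nothing about $\theta$ until $u_z$ saturates. A learner cannot cancel $F\theta$ before it has found $\theta$. By then it has been carried into a region that the expert almost never visits.

Fix $b\ge1$. We allow the learner any randomized, history-dependent policy, with actuator limits and funnel width both multiplied by $b$. We call $N$ trajectories \emph{insufficient} if every such learner has success probability $o(1)$ on some plant of the family, averaged over the data, while $J^\star=1-o(1)$ on all of them. All asymptotics are as $n\to\infty$, with $b$ and $\kappa$ fixed.

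\begin{theorem}\label{thm:lower}
Let $b\ge1$.
\begin{enumerate}
\item For every $\kappa\in(0,1/16]$ there are families \eqref{eq:hard} with $\log M\asymp n$, $\Lambda=O(\sqrt n\log n)$ and $M^{1-2\kappa}\le e^{s^2/2}\le M$, for which
\[
N\le M^{(1-13\kappa)/b^2}
\]
trajectories are insufficient.
\item There are constants $C_1,C_2>0$, depending only on $b$, with the following property. If $C_1n^{-1/8}\le\sigma\le1/(2\sqrt{\log n})$, there are families \eqref{eq:hard} with $\rho=1$, all actuator limits equal to $1$ and $g\le1$, for which $N\le\exp(C_2n\sigma^6)$ trajectories are insufficient.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 2, take $\kappa=1/16$.

\emph{Step 1: the family.} Put $\varrho:=\kappa^2/(2b^2)$ and $M:=\lfloor e^{\varrho^2k/4}\rfloor$. Two independent uniform vectors in $\{\pm k^{-1/2}\}^k$ have $|\theta^\top\theta'|>\varrho$ with probability at most $2e^{-\varrho^2k/2}$. A union bound gives a set $\Theta$ of size $M$ with $|\theta^\top\theta'|\le\varrho$ for all distinct members.

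Suppose that $\|u_y\|\le bF$ and that $l\ge1$ members of $\Theta$ satisfy $|\theta^\top u_y|>\kappa F$. Adding them with the appropriate signs gives $l\kappa F<bF\sqrt{l+l^2\varrho}$. Hence $l<1/\varrho$.

In both parts we will choose the parameters and a time $t_0\le1$ so that
\begin{equation}
\frac{F^2t_0}{2\sigma^2}=(1-2\kappa)\log M,\qquad gb\rho\sqrt k\le\sqrt\kappa\,F .
\label{eq:par}
\end{equation}

\emph{Step 2: the data.} Until $u_z$ saturates, the expert's state equals $\sigma W$. By the reflection principle, saturation has probability at most
\[
p_{\rm sat}:=2\exp\bigl(-\bar u_z^2/(2g^2\sigma^2)\bigr),
\]
and $J^\star\ge1-p_{\rm sat}-2ne^{-\rho^2/(2\sigma^2)}$. We will have $\rho/\sigma\ge2\sqrt{\log n}$ and $(N+1)p_{\rm sat}=o(1)$. Then $J^\star=1-o(1)$, and the data coincide with $N$ copies of $\sigma W$ with probability $1-o(1)$. These copies can be absorbed into the learner's seed. It therefore suffices to consider a policy that does not depend on $\theta$, with $\theta$ uniform on $\Theta$. The estimates below are uniform over such policies, and $\tau$ now refers to the enlarged funnel.

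\emph{Step 3: the learner cannot cancel the drift.} In the enlarged funnel, \eqref{eq:par} bounds the squared norm of the drift mismatch by $(1+\kappa)F^2$. The mismatch-to-noise ratio $s_0$ for the horizon $t_0$ thus satisfies $s_0^2/2\le(1-\kappa)\log M$. Apply Lemma~\ref{lem:com} on $[0,t_0]$ with $\beta=1/k$. Since $\log M\asymp k$, its constant is at most $M^{1-\kappa+o(1)}$. By Step~1, for every $t\le t_0$,
\[
\frac1M\sum_\theta\PP_\theta\bigl(|\theta^\top u_y(t)|>\kappa F\bigr)\le\frac{M^{-\kappa+o(1)}}{\varrho}+\frac1k=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ the times at which this event occurs have measure at most $\kappa t_0/b$. In that case $\int_0^{t_0}|\theta^\top u_y|\dd t\le2\kappa Ft_0$. Moreover, $\sigma\theta^\top W^y_t\ge-\kappa Ft_0$ on $[0,t_0]$, except with probability at most $M^{-\kappa^2(1-2\kappa)}$. Hence, with probability $1-o(1)$, either $\tau\le t_0$ or
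\begin{equation}
\theta^\top y_t\ge Ft-3\kappa Ft_0\quad\text{for all }t\le t_0 .
\label{eq:drift}
\end{equation}

\emph{Step 4: part 1.} Take $\sigma=t_0=1$, define $F\asymp\sqrt n$ by the equality in \eqref{eq:par}, and set
\[
\rho=2\sqrt{\log n},\qquad\bar u_z=\frac{3\rho}{\kappa^2},\qquad g=\frac{b\bar u_z}{(1-5\kappa)F}.
\]
Then $gb\rho\sqrt k=O(\log n)$, so \eqref{eq:par} holds for large $n$. We can take $d=O(\log n)$, and $F^2\le s^2\le(1+\kappa)F^2$. This gives the stated bounds on $\Lambda$ and $s$. Furthermore,
\[
p_{\rm sat}=2M^{-(1-5\kappa)^2(1-2\kappa)/b^2}\le2M^{-(1-12\kappa)/b^2},
\]
so the conditions of Step~2 hold.

Suppose that $\tau>1$ and that \eqref{eq:drift} holds. On $[1-\kappa,1]$ we have $\theta^\top y\ge(1-4\kappa)F$, so the drift of $z$ is at least
\[
b\bar u_z\Bigl(\frac{1-4\kappa}{1-5\kappa}-1\Bigr)\ge b\kappa\bar u_z .
\]
Its integral over this interval is at least $3b\rho$, while $z$ changes by less than $2b\rho$. This forces $W^z_1-W^z_{1-\kappa}<-b\rho$, an event of probability $o(1)$.

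\emph{Step 5: part 2.} Take $\rho=\bar u_z=1$ and $F=\sqrt k$. The equality in \eqref{eq:par} defines $t_0\asymp\sigma^2$, with $t_0\le1$. Set
\[
g:=\frac{12b}{Ft_0^2}\asymp n^{-1/2}\sigma^{-4}.
\]
For $C_1$ large enough, $g\le1/(4b)$, which is the inequality in \eqref{eq:par}. Since $1/(g^2\sigma^2)\asymp n\sigma^6\to\infty$, the conditions of Step~2 hold for $C_2$ small enough.

If $\tau>1$ and \eqref{eq:drift} holds, then
\[
b>z_{t_0}\ge gFt_0^2\bigl(\tfrac12-3\kappa\bigr)-bt_0+\sigma W^z_{t_0}\ge2b+\sigma W^z_{t_0}.
\]
This forces $\sigma W^z_{t_0}<-b$, which has probability $o(1)$.
\end{proof}

\begin{rem}
Take $b=1$ and $\kappa$ small in part 1. Then $K$ in Theorem~\ref{thm:list} cannot be replaced by $K^{\omega}$ for any $\omega<1$, even if the other factors are replaced by an arbitrary polynomial in $n$, $\Lambda$, $1/\eps$ and $\log M$. In particular, the constant $1/2$ in $e^{s^2/2}$ is exact. The same families show that an exponential dependence on $k$ in Remark~\ref{rem:sparse} is unavoidable, even when no certificate is required.
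\end{rem}

\begin{rem}
The obstruction needs both the noise and the missing inputs. One recorded input of \eqref{eq:expert} reveals $\theta$. Without noise, the learner needs no demonstrations for \eqref{eq:hard}: it applies $u=0$ for an arbitrarily short time, reads $\theta$ from $y$, and switches to \eqref{eq:expert}. Yet noise of order $n^{-1/8}$ makes $\exp(\Omega(n^{1/4}))$ state trajectories necessary.
\end{rem}

\section{Conclusion}
For noisy plants with known input directions and bounded, monotone, matched uncertainty, state trajectories can transfer an arbitrary expert's funnel performance with no additional actuator authority. The data requirement is polynomial when the channels are Lipschitz in a bounded number of known coordinates. For general model lists, omitting the inputs raises the worst-case requirement from order $\log M$ to $\min\{M,e^{s^2/2}\}$, to leading order in the exponent and up to polynomial factors. The optimal polynomial factors, sampled or noisy state measurements, uncertain input directions and efficient computation remain open.

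\begin{thebibliography}{99}
\bibitem{ppc} C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp. 2090--2099, 2008.
\bibitem{irs} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp. 471--493, 2002.
\bibitem{mishra} P.~K. Mishra and P.~Jagtap, ``Approximation-free prescribed performance control with prescribed input constraints,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp. 1261--1266, 2023.
\bibitem{berger} T.~Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~8, pp. 5368--5382, 2024.
\bibitem{source} P.~S. Trakas, O.~Mirzaeedodangeh, and L.~Lindemann, ``Learning input-constrained funnel controllers from state trajectory data,'' arXiv:2607.23876, 2026.
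\bibitem{das} R.~Das, P.~Shankar, V.~Buereddy, R.~Prakash, and P.~Jagtap, ``Learning from demonstration via spatiotemporal tubes for unknown Euler--Lagrange systems,'' arXiv:2607.00534, 2026.
\bibitem{robey} A.~Robey, H.~Hu, L.~Lindemann, H.~Zhang, D.~V. Dimarogonas, S.~Tu, and N.~Matni, ``Learning control barrier functions from expert demonstrations,'' in \emph{Proc. IEEE CDC}, 2020, pp. 3717--3724.
\bibitem{km} A.~Koochakzadeh and J.~G. Makin, ``Sharp sample complexity for Lyapunov-based control of unknown systems,'' arXiv:2612.00518, 2026.
\bibitem{torabi} F.~Torabi, G.~Warnell, and P.~Stone, ``Behavioral cloning from observation,'' in \emph{Proc. IJCAI}, 2018, pp. 4950--4957.
\bibitem{fail} W.~Sun, A.~Vemula, B.~Boots, and J.~A. Bagnell, ``Provably efficient imitation learning from observation alone,'' in \emph{Proc. ICML}, 2019.
\bibitem{mobile} R.~Kidambi, J.~D. Chang, and W.~Sun, ``MobILE: Model-based imitation learning from observation alone,'' in \emph{Proc. NeurIPS}, 2021.
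\bibitem{vrabie} D.~Vrabie and F.~L. Lewis, ``Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems,'' \emph{Neural Networks}, vol.~22, no.~3, pp. 237--246, 2009.
\bibitem{witness} W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal, and J.~Langford, ``Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches,'' in \emph{Proc. COLT}, 2019.
\bibitem{syed} U.~Syed and R.~E. Schapire, ``A game-theoretic approach to apprenticeship learning,'' in \emph{Proc. NIPS}, 2007.
\bibitem{joshi} N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma, and N.~Srebro, ``Learning to answer from correct demonstrations,'' arXiv:2510.15464, 2025.
\bibitem{cd} S.~Chatterjee and P.~Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol.~28, no.~2, pp. 1099--1135, 2018.
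\bibitem{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{pp} E.~Pardoux and S.~Peng, ``Adapted solution of a backward stochastic differential equation,'' \emph{Systems Control Lett.}, vol.~14, no.~1, pp. 55--61, 1990.
\bibitem{epq} N.~El~Karoui, S.~Peng, and M.~C. Quenez, ``Backward stochastic differential equations in finance,'' \emph{Math. Finance}, vol.~7, no.~1, pp. 1--71, 1997.
\bibitem{us} M.~Uehara and W.~Sun, ``Pessimistic model-based offline reinforcement learning under partial coverage,'' in \emph{Proc. ICLR}, 2022.
\end{thebibliography}
\end{document}
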